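\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\sens}{\mathrm{sens}_{k,b}}

\title{Beyond Geometric Tails: A Short Proof of the Multi-Epoch\\
Error Bound for Banded Inverse Fractional Roots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Banded inverse factorizations allow differentially private training with
correlated noise on a small memory budget. They are hard to analyze because
privacy depends on the strategy matrix, while only its inverse is explicit.
Kalinin, Rehn, Andersson, Honkela and Lampert bounded the multi-epoch error of
their banded inverse fractional root factorization, $\gamma$-BIFR, by
establishing a geometric decay rate for the strategy coefficients. We give a
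short, elementary proof of their theorem that needs no decay estimate. A single
entry of the factorization identity $BC=E$ bounds the sum of all strategy
coefficients, and this reduces the analysis to the explicit coefficients inside
the band. The proof uses the same exponent, covers the full range of parameters,
and gives explicit constants.
\end{abstract}

\section{Introduction}

Models trained on personal data can leak information about the people who
contributed it. Differential privacy~\cite{dwork} limits this leakage, and
DP-SGD~\cite{abadi} enforces it by perturbing clipped gradients with independent
Gaussian noise. The matrix factorization mechanism~\cite{li,denisov} correlates
the noise over time, so that less of it accumulates in the model. The mechanism
is specified by a \emph{strategy matrix} $C$, which determines the noise level
and whose inverse determines the correlations.

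If $C^{-1}$ has bandwidth $p$, each training step involves only $p$ noise
vectors. Two explicit constructions of this type are the banded inverse square
root (BISR)~\cite{bisr}, whose multi-epoch error has optimal order for a suitable
large bandwidth, and DP-$\lambda$CGD~\cite{cgd}, which has bandwidth two.
Kalinin, Rehn, Andersson, Honkela and Lampert~\cite{bifr} placed both in one
family, $\gamma$-BIFR. Their main theorem bounds its error at every bandwidth,
for an explicit exponent $\gamma^\star$. More recently, Andersson et
al.~\cite{unbounded} studied BISR, the case $\gamma=1/2$, on unbounded streams.

The obstacle in analyzing these factorizations is that only the first $p$
coefficients of $C$ have a simple formula. The analysis of BISR in~\cite{bisr}
bounds the coefficients individually. So does~\cite{bifr}, which contains the
only proof of the general theorem that we know of. Its central step, Lemma~7
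there, shows that beyond the band the coefficients decay geometrically at a rate
of order $(1-\gamma)/p$. That step combines Gamma-function estimates,
log-convex interpolation and an induction with a carefully chosen rate. In total
the proof uses eleven lemmas, two corollaries and the sensitivity formula of
Kalinin and Lampert~\cite{bsr}.

In this paper, we show that no decay rate is needed. It suffices to bound the
\emph{sum} of the coefficients $c_j$ of $C$, and the factorization itself does
this. Write $E=BC$ for the factorization of the prefix-sum matrix, and let $s$ be
the smallest of the coefficients $s_j$ of $B$. Since the $c_j$ are nonnegative,
the bottom-left entry of $E=BC$ gives
\[
  1=\sum_j s_{n-1-j}\,c_j\ \ge\ s\sum_j c_j .
\]
For $\gamma$-BIFR the number $s$ is an explicit product, and what remains is
elementary.

\paragraph{Contributions.}
\begin{itemize}
  \item We bound the sensitivity in terms of $s$ and the first $p$ strategy
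  coefficients alone, which removes the geometric tail estimate; see
  Lemma~\ref{lem:sens}.
  \item We give a self-contained proof of the main theorem of~\cite{bifr} from
  three short lemmas. Its four error terms come from expanding a single product
  with explicit constants; see Theorem~\ref{thm:main} and
  Appendix~\ref{sec:proofs}.
\end{itemize}

\section{Background}

All square matrices are $n\times n$, where $n$ is the number of training steps.
Indices start at zero and logarithms are natural. The \emph{coefficients} of a
lower triangular Toeplitz (LTT) matrix are the entries $a_0,\dots,a_{n-1}$ of its
first column. Such matrices multiply like the power series $\sum_j a_jz^j$ modulo
$z^n$. The \emph{prefix-sum matrix} $E$ has all coefficients equal to one, and so
corresponds to $(1-z)^{-1}$.

Let the rows of $G\in\mathbb{R}^{n\times d}$ be the aggregated gradients, with the
clipping norm scaled to one. Given a factorization $E=BC$, the mechanism releases
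$B(CG+Z)$, where $Z$ is Gaussian noise whose scale is proportional to the largest
change that one participant can cause in $CG$. We use the participation model of
Choquette-Choo et al.~\cite{banded}.

\begin{definition}[Sensitivity under $b$-min-separation~\cite{banded}]
\label{def:sens}
For integers $k,b\ge1$, let $\sens(C)=\sup_\Delta\|C\Delta\|_F$. The supremum is
over all $\Delta\in\mathbb{R}^{n\times d}$ whose rows have Euclidean norm at most
one and vanish outside a set of at most $k$ indices, any two of which differ by
at least $b$.
\end{definition}

As in~\cite{bifr}, we measure the quality of a factorization by its root mean
squared error, without the factors that are common to all factorizations:
\[
  \mathcal{E}(B,C)=\frac{\|B\|_F}{\sqrt n}\cdot\sens(C).
\]

\section{The Error of the $\gamma$-Banded Inverse Fractional Root}

The factorization is obtained by truncating the binomial series
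$(1-z)^\gamma=\sum_{j\ge0}\tilde c_jz^j$. For $0<\gamma<1$, its coefficients
$\tilde c_j=(-1)^j\binom{\gamma}{j}$ satisfy $\tilde c_0=1$ and $\tilde c_j<0$ for
$j\ge1$.

\begin{definition}[$\gamma$-BIFR~\cite{bifr}]
Let $0<\gamma<1$ and $2\le p\le n$. The strategy matrix $C_\gamma^{(p)}$ is the
inverse of the LTT matrix with coefficients
$\tilde c_0,\dots,\tilde c_{p-1},0,\dots,0$, and the left factor is
$B_\gamma^{(p)}=E\,(C_\gamma^{(p)})^{-1}$.
\end{definition}

We prove the following theorem. The bound~\eqref{eq:four} is Theorem~2
of~\cite{bifr}, where it is stated for $k\le n/b$.

\begin{theorem}\label{thm:main}
Let $2\le p\le n$ and $k,b\ge1$, and take
\[
  \gamma=\gamma^\star:=\max\left\{\frac12,\
  1-\frac{\log(1+p\log p/\sqrt n)}{\log p}\right\}.
\]
Then
\begin{equation}\label{eq:product}
  \mathcal{E}\bigl(B_\gamma^{(p)},C_\gamma^{(p)}\bigr)^2
  \le 4k\,\bigl(n+p\log(ep)\bigr)
  \left(\frac1b+\frac{16\log(1+p/\sqrt n)}{p}\right).
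\end{equation}
In particular, with an absolute implied constant,
\begin{equation}\label{eq:four}
  \mathcal{E}\bigl(B_\gamma^{(p)},C_\gamma^{(p)}\bigr)
  =O\!\left(\sqrt k\log p+\sqrt{\frac{nk}{b}}
  +\sqrt{\frac{nk\log(1+p/\sqrt n)}{p}}+\sqrt{\frac{kp\log p}{b}}\right).
\end{equation}
\end{theorem}

The main tool is the next lemma. No coefficient of $C$ beyond the band appears in
its bound.

\begin{lemma}[Sensitivity via the left factor]\label{lem:sens}
Let $E=BC$ with LTT factors. Suppose that $C$ has coefficients
$c_0\ge\dots\ge c_{n-1}\ge0$ and that every coefficient of $B$ is at least $s>0$.
Then, for every $1\le p\le n$,
\[
  \sens(C)^2\le k\left(\sum_{j<p}c_j^2+\frac{c_{p-1}}{s}+\frac1{bs^2}\right).
\]
\end{lemma}

\paragraph{Comparison with the original proof.}
We keep three ingredients from~\cite{bifr} and prove each in a few lines: the
formulas for the coefficients inside the band, the induction showing that the
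$c_j$ are nonincreasing (Lemma~6 there), and the averaging argument that bounds
the sensitivity by two column norms (the upper bound in Lemma~1 there). We apply
the averaging directly to the Gram-matrix expansion of~\cite{banded}, so the
worst participation pattern, found in~\cite{bsr}, is not needed.

The rest differs in three ways. First, the inequality $s\sum_jc_j\le1$ replaces
the geometric tail bound. This inequality is a finite form of a classical fact,
that a defective renewal sequence sums to the reciprocal of its
defect~\cite[Chapter~XIII]{feller}; our observation is that it suffices here.
Second, a standard telescoping estimate replaces the Gamma function and
Gautschi's inequality. Third, we keep the error as a product of two factors and
bound each one separately. This avoids the generalized harmonic sums
of~\cite{bifr}, as well as its term-by-term estimates in the two regimes
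$\gamma^\star\ge3/4$ and $\gamma^\star<3/4$.

\paragraph{Consequences for BISR and DP-$\lambda$CGD.}
Taking $\gamma=1/2$ in Lemma~\ref{lem:norms} below gives, for every $2\le p\le n$,
\[
  \mathcal{E}\bigl(B_{1/2}^{(p)},C_{1/2}^{(p)}\bigr)^2
  \le k\bigl(n+4p\log(ep)\bigr)\left(\frac1b+\frac{2+\log p}{p}\right),
\]
which expands to the prefix-sum case of the BISR bound~\cite[Theorem~4]{bisr}.
Taking $p=2$ and $n=kb$ in~\eqref{eq:product} gives the upper bound
$O(k+\sqrt k\,n^{1/4})$ for DP-$\lambda$CGD~\cite{cgd}.

\section*{Conclusion and Future Directions}

The multi-epoch guarantee for $\gamma$-BIFR follows from the coefficients inside
the band, monotonicity, and one entry of the identity $BC=E$. The rate is that
of~\cite{bifr}, and we have not optimized the constants. Since
Lemma~\ref{lem:sens} does not use the binomial form of the coefficients, it also
applies to numerically optimized factorizations that satisfy its hypotheses. It
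would be interesting to find an equally short analysis for workloads with
momentum or a learning-rate schedule.

\appendix

\section{Proofs}\label{sec:proofs}

We first prove Lemma~\ref{lem:sens}. We then estimate the coefficients inside the
band, bound the two factors of the error for every $\gamma\in[1/2,1)$, and
substitute $\gamma^\star$. We use Bernoulli's inequalities: for $0<\alpha<1$,
\begin{equation}\label{eq:bernoulli}
  (1+y)^\alpha\le1+\alpha y\quad(y\ge-1),\qquad
  (1+y)^{-\alpha}\ge1-\alpha y\quad(y\ge0).
\end{equation}

\subsection{Bounding the Sensitivity via the Left Factor}

\begin{proof}[Proof of Lemma~\ref{lem:sens}]
Let $s_0,\dots,s_{n-1}$ be the coefficients of $B$. The bottom-left entry of
$E=BC$ gives $1=\sum_js_{n-1-j}c_j\ge s\sum_jc_j$. Together with monotonicity,
this yields
\begin{equation}\label{eq:mass}
  \sum_jc_j\le\frac1s,\qquad
  \sum_{j\ge p}c_j^2\le c_{p-1}\sum_jc_j\le\frac{c_{p-1}}{s}.
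\end{equation}

Put $c_j=0$ for $j\ge n$, and write $C_t$ for column $t$ of $C$. Let $\Delta$ be
as in Definition~\ref{def:sens}, with nonzero rows $\Delta_{t_i}$ at
$t_1<t_2<\cdots$. Since $t_{i+m}-t_i\ge mb$, we have
\[
  0\le\langle C_{t_i},C_{t_{i+m}}\rangle
  \le\sum_jc_j\,c_{j+t_{i+m}-t_i}\le\sum_jc_j\,c_{j+mb}\qquad(m\ge0).
\]
For each $m$ there are at most $k$ choices of $i$, and the rows of $\Delta$ have
norm at most one. Hence
\[
  \|C\Delta\|_F^2
  =\sum_{i,l}\langle C_{t_i},C_{t_l}\rangle\langle\Delta_{t_i},\Delta_{t_l}\rangle
  \le k\sum_jc_j^2+2k\sum_jc_j\sum_{m\ge1}c_{j+mb}.
\]
Each $c_{j+mb}$ is at most the average of $c_{j+(m-1)b+1},\dots,c_{j+mb}$, so
$\sum_{m\ge1}c_{j+mb}\le\frac1b\sum_{j'>j}c_{j'}$. As
$2\sum_{j<j'}c_jc_{j'}\le(\sum_jc_j)^2$, we obtain
\[
  \|C\Delta\|_F^2\le k\sum_jc_j^2+\frac kb\Bigl(\sum_jc_j\Bigr)^2,
\]
and the lemma follows from~\eqref{eq:mass}.
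\end{proof}

\subsection{Coefficient Bounds}

From now on, $2\le p\le n$ and $\gamma\in[1/2,1)$. Let $c_j$ and $s_j$ be the
coefficients of $C=C_\gamma^{(p)}$ and $B=B_\gamma^{(p)}$, and set
\[
  \tau=1-\gamma\in(0,1/2],\qquad x=\tau\log p,\qquad s=s_{p-1}.
\]

\begin{lemma}[Coefficients of the two factors]\label{lem:coef}
We have $c_0\ge\dots\ge c_{n-1}\ge0$ and
$1=s_0\ge\dots\ge s_{p-1}=\dots=s_{n-1}$. Moreover,
\[
  c_j\le(j+1)^{-\tau}\quad(0\le j<p),\qquad
  \tau j^{-\gamma}\le s_j\le2\tau(j+1)^{-\gamma}\quad(1\le j<p).
\]
In particular, $\tau p^{-\gamma}\le s\le2\tau p^{-\gamma}$.
\end{lemma}

\begin{proof}
Modulo $z^p$, the series of $C^{-1}$ is $(1-z)^\gamma$, so those of $C$ and $B$
are $(1-z)^{-\gamma}$ and $(1-z)^{-\tau}$. By the binomial series,
\begin{equation}\label{eq:products}
  c_j=\prod_{i=1}^j\Bigl(1-\frac\tau i\Bigr),\qquad
  s_j=\prod_{i=1}^j\Bigl(1-\frac\gamma i\Bigr)\qquad(0\le j<p).
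\end{equation}
Both sequences are therefore positive and decreasing for $j<p$. The $s_j$ are the
prefix sums of the coefficients of $C^{-1}$, so they are constant from $j=p-1$
onward. For $p\le j<n$, the identity $C^{-1}C=I$ and induction on $j$ give
\[
  0\le c_j=\sum_{i=1}^{p-1}|\tilde c_i|\,c_{j-i}
  \le\sum_{i=1}^{p-1}|\tilde c_i|\,c_{j-1-i}=c_{j-1}.
\]

For the estimates, take $y=-1/i$ and $y=1/i$ in~\eqref{eq:bernoulli} to get
\[
  \Bigl(\frac{i-1}{i}\Bigr)^\alpha\le1-\frac\alpha i
  \le\Bigl(\frac{i}{i+1}\Bigr)^\alpha .
\]
With $\alpha=\tau$, the product over $1\le i\le j$ telescopes to
$c_j\le(j+1)^{-\tau}$. The first factor of $s_j$ in~\eqref{eq:products} is $\tau$.
So with $\alpha=\gamma$, the product over $2\le i\le j$ gives
$j^{-\gamma}\le s_j/\tau\le2^\gamma(j+1)^{-\gamma}$.
\end{proof}

\subsection{Matrix Norm Bounds}

We divide $B$ by $s$ and multiply $C$ by $s$, which leaves the error unchanged.

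\begin{lemma}[The two factors of the error]\label{lem:norms}
The squared error $\mathcal{E}(B,C)^2$ is the product of the left-hand sides of
\[
  \frac{\|B\|_F^2}{ns^2}\le n+(1+2x)\frac{p^{2\gamma}}{\tau^2}
  \qquad\text{and}\qquad
  s^2\,\sens(C)^2\le k\left(\frac1b+\frac{4\tau(1+x)}{p}\right).
\]
\end{lemma}

\begin{proof}
The first column of $B$ has the largest norm. By Lemma~\ref{lem:coef} and
$2\tau\le1\le2\gamma$,
\[
  \frac{\|B\|_F^2}{n}\le\sum_{j<n}s_j^2
  \le ns^2+1+4\tau^2\sum_{j=2}^p\frac1j\le ns^2+1+2x.
\]
Dividing by $s^2$ and using $s\ge\tau p^{-\gamma}$ proves the first inequality.

For the second, Lemma~\ref{lem:coef} gives $c_{p-1}\le p^{-\tau}$ and
\[
  \sum_{j<p}c_j^2\le\sum_{j=1}^p\frac{j^{1-2\tau}}{j}\le p^{1-2\tau}(1+\log p).
\]
It also verifies the hypotheses of Lemma~\ref{lem:sens}. Applying that lemma,
and using $s\le2\tau p^{\tau-1}$ and then $4\tau^2\le2\tau$, we get
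\[
  \frac{s^2\,\sens(C)^2}{k}\le\frac1b+s^2\sum_{j<p}c_j^2+s\,c_{p-1}
  \le\frac1b+\frac{4\tau^2(1+\log p)+2\tau}{p}
  \le\frac1b+\frac{4\tau(1+x)}{p}.\qedhere
\]
\end{proof}

\subsection{Error Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $u=p/\sqrt n$. The choice $\gamma=\gamma^\star$ lies in $[1/2,1)$ and gives
$x\le\log(1+u\log p)$, with equality if $\tau<1/2$. Since $\log p=x/\tau$, this
says that
\begin{equation}\label{eq:choice}
  \tau\,\frac{e^x-1}{x}\le u,\qquad\text{with equality if }\tau<1/2.
\end{equation}

\emph{First factor.} If $\tau=1/2$, then $(1+2x)p^{2\gamma}/\tau^2=4p\log(ep)$.
Otherwise, equality in~\eqref{eq:choice} gives
\[
  \frac{p^\gamma}{\tau}=\frac{\sqrt n\,u\,e^{-x}}{\tau}
  =\sqrt n\,\frac{1-e^{-x}}{x}\le\sqrt n\,\min\Bigl\{1,\frac1x\Bigr\},
\]
so $(1+2x)p^{2\gamma}/\tau^2\le3n$. Either way, the first factor in
Lemma~\ref{lem:norms} is at most $4(n+p\log(ep))$.

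\emph{Second factor.} Since $\sinh(x/2)\ge x/2$, we have $(e^x-1)/x\ge e^{x/2}$.
Using in turn~\eqref{eq:choice}, \eqref{eq:bernoulli}, the AM--GM inequality and
$2\ge e^{1/4}$, we get
\[
  1+u\ \ge\ 1+\tau e^{x/2}\ \ge\ \bigl(1+e^{x/2}\bigr)^\tau
  \ \ge\ \bigl(2e^{x/4}\bigr)^\tau\ \ge\ e^{\tau(1+x)/4}.
\]
Thus $\tau(1+x)\le4\log(1+u)$, and the second factor is at most
$k\bigl(1/b+16\log(1+u)/p\bigr)$.

Multiplying the two bounds proves~\eqref{eq:product}. Its right-hand side expands
to
\[
  64k\log(ep)\log(1+u)+\frac{4nk}{b}+\frac{64nk\log(1+u)}{p}
  +\frac{4kp\log(ep)}{b}.
\]
Since $\log(1+u)\le\log(ep)\le3\log p$ for $p\ge2$, taking square roots
gives~\eqref{eq:four}.
\end{proof}

\end{document}
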